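\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\mo}{\mathfrak}
\newcommand{\lan}{\mathcal{L}}
\renewcommand{\phi}{\varphi}
\newcommand{\sm}{\mathord{\smallsmile}}
\newcommand{\fr}{\mathord{\smallfrown}}
\newcommand{\con}{\mathord{\overset{\smallsmile}{\circ}}}
\newcommand{\dtm}{\mathord{\overset{\smallfrown}{\circ}}}
\newcommand{\inc}{\mathord{\overset{\smallsmile}{\bullet}}}
\newcommand{\und}{\mathord{\overset{\smallfrown}{\bullet}}}
\newcommand{\struc}[1]{\langle#1\rangle}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\lab}{lab}

\swapnumbers
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
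\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{Finite-model characterization results and depth bounds\\
for logics with negative modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
De Groot, Marcos and Stefanes characterized every restorative modal language inside first-order logic by preservation under simulations. We prove that, for all $64$ restorative similarity types, the characterization also holds over finite Kripke models, and we bound the depth of the modal formula that it produces. For $59$ types, a simulation-preserved formula of quantifier rank~$q$ has an equivalent of depth at most $2^{q+1}+8$, over finite as well as over arbitrary models. For the other five types there is a computable bound in terms of~$q$ and the number of propositional letters, but no bound in terms of~$q$ alone, and no elementary bound even for four letters. As a consequence, it is decidable whether a modal formula is definable in a given restorative language.
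\end{abstract}

\section{Introduction}

\noindent
Van Benthem's theorem~\cite{Ben76} says that every bisimulation-invariant first-order property of worlds can be expressed in the basic modal language. Its usual proof goes through compactness and saturated models. That proof gives no information about finite models, and it does not tell us how deeply the modalities have to be nested.

De Groot, Marcos and Stefanes~\cite{GMS25} recently used the same method to characterize a family of modal logics that lack classical negation. In this paper we supply both missing pieces of information for that family. We first describe the setting and the closest earlier results.

\paragraph{Restorative modal logics.}
These logics add to $\top,\bot,\wedge$ and $\vee$ any selection~$\Lambda$ of six unary operators. Two of them are subclassical negations, read as ``possibly false'' and ``necessarily false''. The other four express that a formula is consistent, inconsistent, determined or undetermined with respect to these negations; see~\cite{GMS25,LMZ17} for background. Each of the $64$ choices of~$\Lambda$ comes with a notion of $\Lambda$-simulation, in the tradition of Kurtonina and De Rijke~\cite{KR97}. The relative characterization theorem \cite[Theorem~7.5]{GMS25} states that a first-order formula is expressible in the corresponding language~$\lan_\Lambda$ exactly when it is preserved by $\Lambda$-simulations between arbitrary models.

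In the presence of classical negation, such a theorem for the consistency operator is due to Fan~\cite{Fan15}. Also over a Boolean base, Ding and Yang~\cite{DY26} give bisimulations and a Hennessy--Milner theorem for an arbitrary unary bundled modality.

\paragraph{Finite models and depth.}
Preservation theorems need not survive the restriction to finite structures: those of {\L}o\'s--Tarski and Lyndon do not~\cite{Tai59,AG87}. Rosen~\cite{Ros97} showed that Van Benthem's theorem does, and Otto~\cite{Ott04} found the optimal bound $2^q-1$ on the modal depth needed for quantifier rank~$q$. Several preservation theorems for modal fragments are also known in the finite. Recent examples are the depth-preserving positivity theorem of Abramsky, Laure and Reggio~\cite{ALR25} and the transfer results of Van Benthem, Ten Cate and Yang~\cite{BCY26}.

A standard step in such arguments is to unravel a model and cut it off at a fixed height. Restoration modalities obstruct this step. Their simulation conditions compare a world with its own successors, and after the cut these have different amounts of the model left above them.

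\paragraph{Contributions.}
We prove that the relative characterization holds over finite models for every~$\Lambda$ (Theorem~\ref{thm:main}). The same proof covers arbitrary models, and in both settings it yields the following bounds, where $d=2^q-1$ and $k$ is the number of letters.
\begin{center}
\begin{tabular}{lcl}
similarity types & number & depth of the $\lan_\Lambda$-formula\\ \hline
with consistency or undeterminedness & $48$ & at most $2d+10$\\
exceptional (Definition~\ref{def:exc}) & $5$ & at most a tower of $d+O(1)$ exponentials in $k$\\
all others & $11$ & at most $d$
\end{tabular}
\end{center}
In the first row, exponential growth in $q$ is unavoidable (Example~\ref{ex:exp}). For the exceptional types, already formulas of quantifier rank~$3$ need unbounded depth as $k$ grows, and with four letters the depth needed is non-elementary in~$q$ (Theorem~\ref{thm:lower}). Thus we determine exactly which types admit a bound in terms of quantifier rank alone. We also obtain that definability of modal formulas in $\lan_\Lambda$ is decidable (Corollary~\ref{cor:dec}).

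We use the theorem of Rosen and Otto as a black box, and our general strategy is a form of Otto's \emph{upgrading} of finite approximations to a full relation~\cite{Ott04b,DO09}. For the subclassical negations alone, and for languages with classical negation, familiar arguments suffice. The new work concerns the restoration modalities without classical negation.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls the languages and their simulations. Section~\ref{sec:bounded} reduces the characterization to an inclusion between two preorders. We prove this inclusion in Section~\ref{sec:without} for logics without consistency and undeterminedness, and in Section~\ref{sec:with} for the remaining ones. The characterization follows in Section~\ref{sec:main}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:neg} deals with classical negation, and Section~\ref{sec:conc} lists open questions.

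\section{Restorative modal logics and their simulations}\label{sec:prelim}

\noindent
A \emph{Kripke model} is a structure $\mo{M}=\struc{W,R,\{P_i\}_{i\in K}}$ with a binary relation~$R$ and unary predicates~$P_i$, which interpret the letters~$p_i$. We write $R[w]$ for the set of successors of~$w$, and call $\lab(w):=\{i\in K\mid w\in P_i\}$ the \emph{label} of~$w$. A world without successors is a \emph{leaf}. By a \emph{modal formula} we mean a formula of the basic modal language, with classical negation~$\neg$ and with $\Box$ and~$\Diamond$. First-order formulas use the signature of Kripke models and may contain equality.

\begin{definition}
A \emph{restorative similarity type}, or \emph{type}, is a set $\Lambda\subseteq\{\sm,\fr,\inc,\dtm,\con,\und\}$. The language $\lan_\Lambda$ is built from the letters by means of $\top,\bot,\wedge,\vee$ and the operators in~$\Lambda$, which are interpreted as follows:
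\begin{align*}
\sm\phi&:=\Diamond\neg\phi, & \fr\phi&:=\Box\neg\phi,\\
\inc\phi&:=\phi\wedge\Diamond\neg\phi\quad\text{(inconsistency)}, &
\dtm\phi&:=\phi\vee\Box\neg\phi\quad\text{(determinedness)},\\
\con\phi&:=\neg\phi\vee\Box\phi\quad\text{(consistency)}, &
\und\phi&:=\neg\phi\wedge\Diamond\phi\quad\text{(undeterminedness)}.
\end{align*}
The \emph{depth} of a formula is its maximal nesting of modal operators. Thus every $\lan_\Lambda$-formula unfolds to a modal formula of the same depth.
\end{definition}

We phrase the simulation conditions of \cite[Definition~4.1]{GMS25} for one pair of worlds at a time.

\begin{definition}\label{def:sim}
For a pair $(w,v)$ of worlds and a binary relation~$S$ on a model, consider the following conditions.
\begin{center}
\begin{tabular}{ll}
(Sim$\sm$) & For all $s\in R[w]$: $tSs$ for some $t\in R[v]$.\\
(Sim$\fr$) & For all $t\in R[v]$: $tSs$ for some $s\in R[w]$.\\
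(Sim$\inc$) & For all $s\in R[w]$: either $wSs$, or $tSs$ for some $t\in R[v]$.\\
(Sim$\dtm$) & For all $t\in R[v]$: either $tSv$, or $tSs$ for some $s\in R[w]$.\\
(Sim$\con$) & For all $t\in R[v]$: either $vSt$, or both $vSw$ and $sSt$ for some $s\in R[w]$.\\
(Sim$\und$) & For all $s\in R[w]$: either $sSw$, or both $vSw$ and $sSt$ for some $t\in R[v]$.
\end{tabular}
\end{center}
If (Sim$\star$) holds for every $\star\in\Lambda$, we say that $(w,v)$ \emph{satisfies the $\Lambda$-conditions relative to~$S$}. The relation~$S$ is a \emph{$\Lambda$-simulation} if every $(w,v)\in S$ does so and has $\lab(w)\subseteq\lab(v)$. A simulation \emph{between} two models is one on their disjoint union.

A first-order formula $\alpha(x)$ is \emph{preserved by $\Lambda$-simulations over} a class~$\mathcal C$ of models if $\mo{M}\Vdash\alpha[w]$ implies $\mo{M}'\Vdash\alpha[w']$ whenever $\mo{M},\mo{M}'\in\mathcal C$ and some $\Lambda$-simulation between them contains $(w,w')$.
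\end{definition}

We use three observations without further mention. The conditions are monotone in~$S$. A pair $(w,w)$ satisfies all of them relative to any reflexive relation. Finally, (Sim$\sm$) implies (Sim$\inc$), and (Sim$\fr$) implies (Sim$\dtm$).

Besides the finite model property and the decidability of basic modal logic~\cite{BRV01}, we rely on two known results.

\begin{theorem}[{\cite[Theorems~4.3 and~6.4]{GMS25}}]\label{thm:gms}
If $(w,v)$ belongs to a $\Lambda$-simulation, then every $\lan_\Lambda$-formula true at~$w$ is true at~$v$. The converse holds in models in which every world has finitely many successors.
\end{theorem}

\begin{theorem}[\cite{Ros97,Ott04}]\label{thm:otto}
Let $\mathcal C$ be the class of all Kripke models or the class of finite ones. A first-order formula $\alpha(x)$ of quantifier rank~$q$ that is invariant under bisimulations between models in~$\mathcal C$ is equivalent over~$\mathcal C$ to a modal formula of depth at most $2^q-1$.
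\end{theorem}

Our bounds depend on the type in the following way.

\begin{definition}\label{def:exc}
The \emph{exceptional} types are
\[
\{\inc,\dtm\},\quad\{\inc,\fr\},\quad\{\inc,\dtm,\fr\},\quad\{\sm,\dtm\},\quad\{\sm,\inc,\dtm\}.
\]
Put $f_k(0):=3\cdot2^k$ and $f_k(j+1):=2^{k+f_k(j)}$, and define
\[
\delta_\Lambda(k,d):=\begin{cases}
2d+10&\text{if $\con\in\Lambda$ or $\und\in\Lambda$,}\\
f_k(d)^2&\text{if $\Lambda$ is exceptional,}\\
d&\text{otherwise.}
\end{cases}
\]
\end{definition}

A type in the last case contains both $\sm$ and~$\fr$, or is included in $\{\sm,\inc\}$, or is included in $\{\fr,\dtm\}$.

\section{Bounded subsumption on finite models}\label{sec:bounded}

\noindent
In Sections~\ref{sec:bounded}--\ref{sec:with} the set $K$ is finite, of size~$k$. It is convenient to collect all finite models in a single one. Let $\mo{U}$ be the model whose worlds are the bisimilarity classes of finite pointed models, with the inherited labels and successors. Every world of a finite model is bisimilar to its class, and we identify the two. Each world of~$\mo{U}$ has finitely many successors. Conversely, for each $a\subseteq K$ and each finite set~$X$ of worlds there is a unique world
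\[
\struc{a,X}
\]
with label~$a$ and successor set~$X$. From now on, worlds are worlds of~$\mo{U}$ unless another model is named. We write $L_a$ for the leaf with label~$a$, and $C_a$ for the world with label~$a$ whose only successor is itself.

\begin{definition}
Fix a type~$\Lambda$. We write $w\le_n v$ if every $\lan_\Lambda$-formula of depth at most~$n$ that is true at~$w$ is true at~$v$. The \emph{subsumption} relation $\le$ is the intersection of all~$\le_n$. The associated equivalence relations are $\equiv_n$ and~$\equiv$. We write $w\sim_d v$ if $w$ and~$v$ satisfy the same modal formulas of depth at most~$d$. Finally,
\[
\preceq_d\ \text{ is the transitive closure of }\ {\le}\cup{\sim_d},
\qquad
\approx_d\ \text{ is the transitive closure of }\ {\equiv}\cup{\sim_d}.
\]
\end{definition}

Note that $\le_0$ is inclusion of labels, that ${\approx_d}\subseteq{\preceq_d}$, and that $\le$ contains every $\Lambda$-simulation on~$\mo{U}$.

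\begin{remark}[Duality]\label{rem:dual}
Let $\partial$ interchange $\sm$ with~$\fr$, $\inc$ with~$\dtm$, $\con$ with~$\und$, $\wedge$ with~$\vee$, and $\top$ with~$\bot$. Let $\bar w$ arise from~$w$ by complementing all labels in the model. By induction, $\bar w\Vdash\phi^\partial$ iff $w\not\Vdash\phi$. Hence $w\le_nv$ holds for~$\Lambda$ iff $\bar v\le_n\bar w$ holds for~$\Lambda^\partial$. Since complementation respects~$\sim_d$, an inclusion ${\le_n}\subseteq{\preceq_d}$ holds for~$\Lambda$ iff it holds for~$\Lambda^\partial$. Likewise, $(w,v)$ satisfies (Sim$\star$) relative to~$S$ iff $(v,w)$ satisfies (Sim$\star^\partial$) relative to~$S^{-1}$.
\end{remark}

The next lemma is a version of \cite[Lemmas~4.2 and~6.3]{GMS25} that keeps track of depth.

\begin{lemma}\label{lem:step}
Let $\Lambda$ be any type.
\begin{enumerate}
\item[(a)] The sets defined by $\lan_\Lambda$-formulas of depth at most~$n$ are exactly the $\le_n$-upsets.
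\item[(b)] $w\le_{n+1}v$ iff $w\le_0v$ and $(w,v)$ satisfies the $\Lambda$-conditions relative to~$\le_n$.
\item[(c)] $w\le v$ iff $w\le_0v$ and $(w,v)$ satisfies the $\Lambda$-conditions relative to~$\le$.
\item[(d)] If $\le_n$ and $\le_{n+1}$ agree on a set that is closed under successors, then they agree with~$\le$ on it.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to equivalence there are finitely many formulas of depth at most~$n$. The conjunction of those true at~$w$ defines $\{x\mid w\le_nx\}$, and every upset is a finite union of such sets.

(b) By duality it suffices to treat $\sm$, $\inc$ and~$\con$. For a world~$s$, let $\psi_s$ be a formula of depth at most~$n$ defining the upset $\{x\mid x\not\le_ns\}$.

Suppose $w\le_{n+1}v$, and let $s\in R[w]$. Then $w\Vdash\sm\psi_s$, and also $w\Vdash\inc\psi_s$ unless $w\le_ns$. If either formula is true at~$v$, then $v$ has a successor $t\le_ns$. This gives the conditions for $\sm$ and~$\inc$. For~$\con$, let $t\in R[v]$ with $v\not\le_nt$, and let $\chi$ define $\{x\mid v\le_nx\}$. Both $\con\chi$ and $\con\psi_t$ fail at~$v$, hence at~$w$. So $v\le_nw$, and $w$ has a successor $s\le_nt$.

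Conversely, assume the right-hand side. We show $w\le_{j+1}v$ by induction on $j\le n$. So assume $w\le_jv$, and let $\psi$ have depth at most~$j$. If $w\Vdash\sm\psi$, then some $s\in R[w]$ refutes~$\psi$, and so does the successor $t\le_ns$ of~$v$. If $w\Vdash\inc\psi$, then in addition $w\Vdash\psi$, so $w\not\le_ns$ and $v\Vdash\psi$, and the same argument gives $v\Vdash\inc\psi$. If $v\not\Vdash\con\psi$, then $\psi$ holds at~$v$ and fails at some $t\in R[v]$. Thus $v\not\le_nt$, so $v\le_nw$ and some $s\in R[w]$ has $s\le_nt$. Therefore $w\not\Vdash\con\psi$.

Part (c) follows from (b), since $\le_n$ agrees with~$\le$ on the finite set $\{w,v\}\cup R[w]\cup R[v]$ for large~$n$. Part (d) follows from (b) by induction.
\end{proof}

Our aim is to prove inclusions of the form ${\le_n}\subseteq{\preceq_d}$, for the following reason.

\begin{lemma}\label{lem:upgrade}
Suppose ${\le_n}\subseteq{\preceq_d}$. Let $\phi$ be a modal formula of depth at most~$d$ that defines a $\le$-upset in~$\mo{U}$. Then $\phi$ is equivalent, over all models, to an $\lan_\Lambda$-formula of depth at most~$n$.
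\end{lemma}
\begin{proof}
The truth of $\phi$ is preserved along $\le$ and~$\sim_d$, hence along~$\le_n$. By Lemma~\ref{lem:step}(a), $\phi$ agrees on~$\mo{U}$, and so on all finite models, with an $\lan_\Lambda$-formula of depth at most~$n$. By the finite model property the two formulas are equivalent.
\end{proof}

We say that a relation~$Q$ \emph{matches $X$ with $Y$} if every $x\in X$ has some $y\in Y$ with $xQy$, and every $y\in Y$ has some $x\in X$ with $xQy$. This is the usual Egli--Milner lifting of~$Q$.

\begin{lemma}\label{lem:cong}
Let $w=\struc{a,X}$ and $v=\struc{a,Y}$.
\begin{enumerate}
\item[(a)] If $\sim_d$ matches $X$ with $Y$, then $w\sim_{d+1}v$.
\item[(b)] If $\equiv_n$ matches $X$ with $Y$, then $w\equiv_{n+1}v$.
\item[(c)] If $\approx_d$ matches $X$ with $Y$, then $w\approx_{d+1}v$.
\item[(d)] Suppose $\con,\und\notin\Lambda$. If $\le$ matches $Y$ with $X$, then $w\le v$. If $\preceq_d$ matches $Y$ with $X$, then $w\preceq_{d+1}v$.
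\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are proved by induction on formulas: the value of $\Box\psi$ or $\star\psi$ at a world depends only on the value of~$\psi$ there and on the set of its values at the successors.

For (c), write $X=\{x_1,\dots,x_r\}$ and $Y=\{y_1,\dots,y_r\}$, allowing repetitions, with $x_i\approx_dy_i$. Turn the first list into the second by changing one entry at a time, along one link of its chain at a time. The sets before and after a change are matched by~$\sim_d$ or by~$\equiv$. By (a) and (b), the corresponding worlds are related by $\sim_{d+1}$ or~$\equiv$.

The first hypothesis in (d) gives (Sim$\sm$) and (Sim$\fr$) relative to~$\le$, so Lemma~\ref{lem:step}(c) applies. The second claim follows from the first and~(a), as in~(c).
\end{proof}

\section{Logics without consistency and undeterminedness}\label{sec:without}

\noindent
Throughout this section $\con,\und\notin\Lambda$. We begin with the types for which depth is preserved.

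\begin{proposition}\label{prop:easy}
If $\con,\und\notin\Lambda$ and $\Lambda$ is not exceptional, then ${\le_d}\subseteq{\preceq_d}$ for all~$d$.
\end{proposition}
\begin{proof}
Note that $L_a\le L_b$ whenever $a\subseteq b$.

\medskip\noindent
\textit{Case 1: $\Lambda$ is neither $\{\inc\}$ nor $\{\dtm\}$.}
Then $\inc$ occurs only together with~$\sm$, and $\dtm$ only together with~$\fr$. So the $\Lambda$-conditions reduce to those for $\Lambda\cap\{\sm,\fr\}$, which compare successors only with successors. For $w=\struc{a,X}$ define the truncations $\tau_0(w):=L_a$ and $\tau_{j+1}(w):=\struc{a,\tau_j[X]}$. By induction on~$d$, using Lemma~\ref{lem:step}(b,c), $w\le_dv$ implies $\tau_d(w)\le\tau_d(v)$. Since $w\sim_d\tau_d(w)$ and $\tau_d(v)\sim_dv$, this gives $w\preceq_dv$.

\medskip\noindent
\textit{Case 2: $\Lambda=\{\inc\}$.}
We use induction on~$d$. For $d=0$ we pass through leaves, as in Case~1. Now let $w=\struc{a,X}\le_{d+1}v$. Put
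\[
X':=\{s\in X\mid w\not\le_ds\},\qquad u:=\struc{a,X'},\qquad u':=\struc{a,X'\cup\{u\}}.
\]
We first show $w\preceq_{d+1}u$, which is trivial if $X'=X$. Otherwise, observe that $u\le w$, because $X'\subseteq X$. So every $s\in X\setminus X'$ satisfies $u\le_ds$, and hence $u\preceq_ds$ by the induction hypothesis. Lemma~\ref{lem:cong}(d) gives $w\preceq_{d+1}u'$. Moreover, the identity together with the pair $(u',u)$ is a simulation: the successors in~$X'$ are shared, and the successor~$u$ of~$u'$ falls under the first alternative of (Sim$\inc$). Thus $u'\le u$.

Next, by Lemma~\ref{lem:step}(b), every $s\in X'$ has some $t_s\in R[v]$ with $t_s\le_ds$. The induction hypothesis and Lemma~\ref{lem:cong}(d) give $u\preceq_{d+1}\struc{a,\{t_s\mid s\in X'\}}$. The latter world is subsumed by~$v$, since its label and its successor set are included in those of~$v$.

\medskip\noindent
The type $\{\dtm\}$ is dual to $\{\inc\}$.
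\end{proof}

For the exceptional types we enclose each world between two worlds from a fixed finite set. For $a\subseteq K$, let $B_a$ and $T_a$ be the worlds with label~$a$ given by the finite model in which
\[
R[B_a]=\{T_K,L_K\},\qquad R[T_a]=\{B_\emptyset\}.
\]

\begin{lemma}\label{lem:extreme}
Let $\Lambda\subseteq\{\inc,\dtm,\fr\}$, and let $x$ be any world. If $a\subseteq\lab(x)$, then $B_a\le x$. If $\lab(x)\subseteq b$, then $x\le L_b$ when $x$ is a leaf, and $x\le T_b$ otherwise.
\end{lemma}
\begin{proof}
Let $S$ consist of all the pairs just listed. We verify (Sim$\inc$) and (Sim$\fr$), in this order.

For $(B_a,x)$, both successors $s$ of~$B_a$ satisfy $B_aSs$, and every successor of~$x$ is $S$-related to $L_K$ or to~$T_K$. For $(x,T_b)$, every $s\in R[x]$ satisfies $B_\emptyset Ss$, and there is at least one such~$s$. For $(x,L_b)$ both conditions are vacuous.
\end{proof}

\begin{proposition}\label{prop:exc}
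If $\Lambda$ is exceptional and $n=f_k(d)^2$, then ${\le_n}\subseteq{\preceq_d}$.
\end{proposition}
\begin{proof}
By duality we may assume $\Lambda\subseteq\{\inc,\dtm,\fr\}$. Put
\[
F_0:=\{B_a,T_a,L_a\mid a\subseteq K\},\qquad F_{j+1}:=\{\struc{a,X}\mid a\subseteq K,\ X\subseteq F_j\}.
\]
The set $F_0$ is closed under successors. By induction $F_j\subseteq F_{j+1}$, every $F_j$ is closed under successors, and $|F_j|\le f_k(j)$. The restrictions of $\le_0,\le_1,\dots$ to~$F_d$ can decrease strictly at most $n$ times. So $\le_n$ agrees with~$\le$ on~$F_d$, by Lemma~\ref{lem:step}(d).

For a world~$w$ with label~$a$, let $w_0^-:=B_a$, and let $w_0^+$ be $L_a$ if $w$ is a leaf and $T_a$ otherwise. Define
\[
w_{j+1}^-:=\struc{a,\{s_j^+\mid s\in R[w]\}},\qquad w_{j+1}^+:=\struc{a,\{s_j^-\mid s\in R[w]\}}.
\]
Lemmas~\ref{lem:extreme} and~\ref{lem:cong}(a,d) show inductively that $w_j^\pm\in F_j$, that $w_j^\pm\sim_jw$, and that $w_j^-\le w\le w_j^+$. Now $w\le_nv$ implies $w_d^-\le_nv_d^+$, and therefore $w\sim_dw_d^-\le v_d^+\sim_dv$.
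\end{proof}

\section{Logics with consistency or undeterminedness}\label{sec:with}

\noindent
By duality it is enough to consider types that contain~$\con$, and \emph{all lemmas in this section assume $\con\in\Lambda$}. Lemma~\ref{lem:cong}(d) is then no longer available. In exchange, strict subsumption becomes rare: a world that strictly subsumes another must itself be subsumed by all its successors. We first analyze such worlds.

\subsection{Flat worlds}

\begin{definition}
A world $x$ is \emph{$n$-flat} if $x\le_ns$ for all $s\in R[x]$, and \emph{flat} if it is $n$-flat for every~$n$. It is \emph{$n$-steady} if $x\equiv_ns$ for all $s\in R[x]$. The worlds $L_a$ and $C_a$ are called \emph{plain}. If $x$ has label~$a$, then $\pi(x)$ denotes $L_a$ when $x$ is a leaf, and $C_a$ otherwise.
\end{definition}

Plain worlds are flat. Relative to~$\le_n$, a pair $(x,y)$ satisfies (Sim$\con$) whenever $y$ is $n$-flat, and (Sim$\inc$) whenever $x$ is $n$-flat. In what follows we apply Lemma~\ref{lem:step}(b,c) without citing it.

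\begin{lemma}\label{lem:flat}
Let $x$ and $y$ be worlds.
\begin{enumerate}
\item[(a)] If $x\le_{n+1}y$, then $y\le_nx$ or $y$ is $n$-flat.
\item[(b)] If $x\le_{n+1}y$ and $x$ is $n$-flat, then $y$ is $n$-flat. In particular, successors of $(n+1)$-flat worlds are $n$-flat.
\item[(c)] If $\und\in\Lambda$, then every $(n+1)$-flat world is $n$-steady.
\item[(d)] Suppose $\Lambda$ contains $\sm$, $\inc$ or $\und$. If $x\le_{n+2}y$ and $y$ is $(n+2)$-flat, then $x$ is $n$-flat.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from (Sim$\con$). For (b), let $t\in R[y]$. By (Sim$\con$), either $y\le_nt$, or $y\le_nx\le_ns\le_nt$ for some $s\in R[x]$.

For (c), let $x$ be $(n+1)$-flat and $s\in R[x]$. Apply (Sim$\und$) to $x\le_{n+1}s$ and the successor~$s$ of~$x$. Both alternatives give $s\le_nx$.

For (d), let $s\in R[x]$. If $\Lambda$ contains $\sm$ or~$\inc$, then either $x\le_ns$, or $x\le_ny\le_nt\le_ns$ for some $t\in R[y]$. Now suppose $\und\in\Lambda$, so that $y$ is $(n+1)$-steady by~(c). By (Sim$\und$), either $s\le_{n+1}x$, or $s\le_{n+1}t\le_{n+1}y\le_{n+1}x$ for some $t\in R[y]$. Apply (Sim$\con$) to $s\le_{n+1}x$ and the successor~$s$ of~$x$. Both alternatives give $x\le_ns$.
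\end{proof}

\begin{lemma}\label{lem:plain}
Let $x$ and $y$ be worlds.
\begin{enumerate}
\item[(a)] If $x$ is $n$-steady, then $x\equiv_{n+1}\pi(x)$.
\item[(b)] The relations $\le_1$ and $\le$ agree on plain worlds.
\item[(c)] If $x\equiv_{m+1}y$, and $\le_m$ agrees with $\le$ on $R[x]\cup R[y]\cup\{y\}$, then $x\equiv y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is trivial for leaves. Otherwise $\pi(x)=C_a\equiv_0x$. If $x\equiv_jC_a$ with $j\le n$, then all successors of~$x$ are $\equiv_j$-equivalent to~$C_a$, so $x\equiv_{j+1}C_a$ by Lemma~\ref{lem:cong}(b).

(b) Two plain worlds form a set closed under successors. If their labels differ, then $\le_0$ contains at most one off-diagonal pair on this set. So there $\le_1$ equals $\le_0$ or the identity, and in both cases it equals~$\le$. It remains to consider the pairs $(L_a,C_a)$ and $(C_a,L_a)$. They satisfy the four restoration conditions relative to any reflexive relation, and whether they satisfy (Sim$\sm$) or (Sim$\fr$) does not depend on the relation.

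(c) Suppose $x\equiv_jy$ with $j\ge m$. Then $\le_j$ and $\le_m$ agree on $R[x]\cup R[y]\cup\{y\}$. They still agree after adding~$x$, because $x$ is equivalent to~$y$ in both preorders. The pairs $(x,y)$ and $(y,x)$ satisfy the $\Lambda$-conditions relative to~$\le_m$, hence relative to~$\le_j$. Thus $x\equiv_{j+1}y$, and the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:flatten}
Let $v$ be $n$-flat, where $n\ge2$. Then $v\equiv_n\hat v$ for some flat world~$\hat v$ all of whose successors are plain. If $\und\in\Lambda$, then $\hat v$ can be chosen plain.
\end{lemma}
\begin{proof}
Let $a=\lab(v)$. We may assume that $v$ is not a leaf.

\medskip\noindent
\textit{Case 1: $\und\in\Lambda$.}
By Lemmas~\ref{lem:flat}(c) and~\ref{lem:plain}(a) we can take $\hat v=\pi(v)$.

\medskip\noindent
\textit{Case 2: $\Lambda\subseteq\{\con,\inc\}$.}
Take $\hat v=L_a$. Both $v$ and $\hat v$ are $n$-flat, so the $\Lambda$-conditions hold in both directions relative to~$\le_n$.

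\medskip\noindent
\textit{Case 3: $\und\notin\Lambda$ and $\sm\in\Lambda$.}
Let $t,t'$ be successors of a $j$-flat world~$x$, with $j\ge1$. From $x\le_jt$ and (Sim$\sm$) we obtain $u\in R[t]$ with $u\le_{j-1}t'$. Since $t$ is $(j-1)$-flat,
\[
t\le_{j-1}u\le_{j-1}t'.
\]
Hence all successors of~$x$ are $\equiv_{j-1}$-equivalent. Taking $t'=t$, we also see that each of them has a successor $\equiv_{j-1}$-equivalent to itself.

Apply this to~$v$ with $j=n$, and to each $t\in R[v]$ with $j=n-1$. It follows that the successors of~$v$ have a common label $b\supseteq a$, are not leaves, and are $(n-2)$-steady. So they are all $\equiv_{n-1}$-equivalent to~$C_b$, and $v\equiv_n\hat v:=\struc{a,\{C_b\}}$. The identity together with $(\hat v,C_b)$ satisfies (Sim$\sm$), (Sim$\fr$) and (Sim$\con$). It is therefore a $\Lambda$-simulation, and $\hat v$ is flat.

\medskip\noindent
\textit{Case 4: $\und,\sm\notin\Lambda$, and $\Lambda$ contains $\fr$ or $\dtm$.}
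Let $M$ be the set of $\le_{n-1}$-maximal members of~$R[v]$. We claim that each $t\in M$ is $(n-1)$-steady. Let $u\in R[t]$. Then $t\le_{n-1}u$ by Lemma~\ref{lem:flat}(b). By (Sim$\dtm$) for $v\le_nt$, either $u\le_{n-1}t$, or $u\le_{n-1}t'$ for some $t'\in R[v]$. In the latter case $t\le_{n-1}t'$, so maximality gives $u\le_{n-1}t'\le_{n-1}t$. This proves the claim, and so $t\equiv_n\pi(t)$ for $t\in M$.

Put $\hat v:=\struc{a,\pi[M]}$. Consider the identity together with the pairs $(\hat v,z)$ for $z\in\pi[M]$. These pairs respect labels, and they satisfy (Sim$\con$) and (Sim$\inc$) by the first alternatives. They satisfy (Sim$\fr$) because $R[z]\subseteq\{z\}\subseteq R[\hat v]$. So $\hat v$ is flat. Finally, $(v,\hat v)$ and $(\hat v,v)$ satisfy the $\Lambda$-conditions relative to~$\le_{n-1}$. Indeed, both worlds are $(n-1)$-flat, and every successor of either lies $\le_{n-1}$-below a successor of the other.
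\end{proof}

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(a)] The relations $\le_3$ and $\le$ agree on flat worlds.
\item[(b)] A $4$-flat world all of whose successors are flat is flat.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x\le_3y$ be flat. Only finitely many worlds have all their successors plain. Applying Lemma~\ref{lem:flatten} for all~$n$, we see that every flat world is $\equiv$-equivalent to a world of the form described there. So we may assume that $x$ and~$y$ have that form. If $\und\in\Lambda$, we are done by Lemma~\ref{lem:plain}(b).

Otherwise we check the $\Lambda$-conditions for $(x,y)$ relative to~$\le$. Those for $\con$ and~$\inc$ hold by flatness. The remaining ones hold relative to~$\le_2$, and they involve only comparisons between plain worlds and comparisons $t\le_2y$ with $t\in R[y]$. The former hold for~$\le$ by Lemma~\ref{lem:plain}(b). For the latter, flatness gives $y\equiv_2t$, and $R[y]\cup R[t]\cup\{t\}$ consists of plain worlds. So $y\equiv t$ by Lemma~\ref{lem:plain}(b,c).

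(b) Let $x$ be such a world, and take a flat $\hat x\equiv_4x$. All members of $R[x]\cup R[\hat x]\cup\{\hat x\}$ are flat. By (a) and Lemma~\ref{lem:plain}(c) we get $x\equiv\hat x$. Hence $x$ is flat, by Lemma~\ref{lem:flat}(b).
\end{proof}

\subsection{From bounded to full subsumption}

\noindent
Instead of cutting an unravelling off, we now keep it, and only make its approximately flat worlds at a given height flat.

\begin{definition}
If $x$ is $4$-flat, let $N_0(x)$ be a flat world with $N_0(x)\equiv_4x$. Otherwise let $N_0(x):=x$. Put $N_{i+1}(\struc{a,X}):=\struc{a,N_i[X]}$.
\end{definition}

\begin{lemma}\label{lem:normal}
Let $x$ and $y$ be worlds.
\begin{enumerate}
\item[(a)] $N_i(x)\sim_ix$ and $N_i(x)\equiv_{i+4}x$. If $x$ is $(i+4)$-flat, then $N_i(x)$ is flat.
\item[(b)] Let $1\le i,l\le j$. If $x\le_{j+6}y$ and $y$ is $(j+6)$-flat, then $N_i(x)\le N_l(y)$.
\end{enumerate}
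\end{lemma}
\begin{proof}
(a) The first two claims follow from Lemma~\ref{lem:cong}(a,b). The third holds for $i=0$ by definition. If $x$ is $(i+5)$-flat, then its successors are $(i+4)$-flat, so inductively all successors of $N_{i+1}(x)$ are flat. Also $N_{i+1}(x)$ is $4$-flat, by Lemma~\ref{lem:flat}(b). Hence it is flat, by Lemma~\ref{lem:rigid}(b).

(b) Write $x':=N_i(x)$ and $y':=N_l(y)$. Then $y'$ is flat and $x'\le_4y'$. If $\Lambda$ contains $\sm$, $\inc$ or~$\und$, then $x$ is $(j+4)$-flat by Lemma~\ref{lem:flat}(d). So $x'$ is flat, and Lemma~\ref{lem:rigid}(a) applies.

Otherwise $\Lambda\subseteq\{\con,\fr,\dtm\}$, and we check the conditions for $(x',y')$ relative to~$\le$. The one for~$\con$ holds because $y'$ is flat. For $\fr$ and~$\dtm$, consider a successor $t'=N_{l-1}(t)$ of~$y'$, where $t\in R[y]$. It is flat. The corresponding condition for $(x,y)$ provides one of two alternatives, and each of them carries over. If $t\le_{j+5}y$, then $t'\le_4y'$, hence $t'\le y'$. If $t\le_{j+5}s$ with $s\in R[x]$, then $s$ is $(j+4)$-flat by Lemma~\ref{lem:flat}(b). So $s':=N_{i-1}(s)$ is a flat successor of~$x'$ with $t'\le_4s'$, hence $t'\le s'$.
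\end{proof}

Next we describe which successors can be added to a world without changing its theory.

\begin{definition}
A world $w$ \emph{absorbs} a world~$t$ relative to a relation~$S$ if both of the following hold:
\begin{enumerate}
\item[(U)] $sSt$ for some $s\in R[w]$, or else $\sm\notin\Lambda$ and $wSt$;
\item[(D)] if $\Lambda$ contains $\fr$, $\dtm$ or $\und$, then $tSs$ for some $s\in R[w]$, or else $\fr\notin\Lambda$ and $tSw$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:absorb}
Let $w=\struc{a,X}$.
\begin{enumerate}
\item[(a)] If $w\equiv_{n+1}v$, then $w$ absorbs every $t\in R[v]$ relative to~$\le_n$.
\item[(b)] If $w$ absorbs every member of a finite set~$Z$ relative to~$\le$, then $w\equiv\struc{a,X\cup Z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Recall that $w\equiv_nv$. For (U), use (Sim$\sm$) for $(v,w)$ if $\sm\in\Lambda$, and (Sim$\con$) for $(w,v)$ otherwise. For (D), use (Sim$\fr$) for $(w,v)$ if $\fr\in\Lambda$. Otherwise use (Sim$\dtm$) for $(w,v)$ or (Sim$\und$) for $(v,w)$, whichever is available.

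(b) We use induction on formulas. Suppose that the two worlds agree on~$\psi\in\lan_\Lambda$. By (U), if a member of~$Z$ refutes~$\psi$, then either a member of~$X$ refutes~$\psi$, or $\sm\notin\Lambda$ and $w$ refutes~$\psi$. At a world refuting~$\psi$, the values of $\con\psi$ and $\inc\psi$ do not depend on the successors. So the two worlds agree on $\star\psi$ for each $\star\in\Lambda\cap\{\sm,\con,\inc\}$. The other three operators are treated dually, using~(D).
\end{proof}

\begin{lemma}\label{lem:equiv}
For every $d$ we have ${\equiv_{2d+9}}\subseteq{\approx_d}$.
\end{lemma}
\begin{proof}
For $d=0$, note that $\equiv_0$ equals~$\sim_0$. Assume the claim for~$d$, put $n:=2d+9$, and let $w=\struc{a,X}$ and $v=\struc{a,Y}$ satisfy $w\equiv_{n+2}v$. By symmetry it suffices to prove $w\approx_{d+1}\struc{a,X\cup Y}$. Put
\[
w^\dagger:=N_{d+2}(w)=\struc{a,N_{d+1}[X]}.
\]
For each $t\in Y$ we shall find a world $t^*\approx_dt$ that $w^\dagger$ absorbs relative to~$\le$. Lemmas~\ref{lem:absorb}(b) and~\ref{lem:cong}(c) then give
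\[
w\ \sim_{d+1}\ w^\dagger\ \equiv\ \struc{a,\,N_{d+1}[X]\cup\{t^*\mid t\in Y\}}\ \approx_{d+1}\ \struc{a,X\cup Y}.
\]

\noindent
\textit{Case 1: $t\equiv_ns$ for some $s\in X$.}
Take $t^*:=N_{d+1}(s)$. It is a successor of~$w^\dagger$, so it is absorbed. By the induction hypothesis, $t^*\sim_ds\approx_dt$.

\medskip\noindent
\textit{Case 2: $t\not\equiv_ns$ for all $s\in X$.}
If $t\equiv_nw$, put $u:=w$ and $t^*:=N_{d+2}(u)=w^\dagger$. Otherwise put $u:=t$ and $t^*:=N_{d+1}(u)$. Either way $u\equiv_nt$, and so $t^*\sim_du\approx_dt$.

By Lemma~\ref{lem:absorb}(a), $w$ absorbs~$t$ relative to~$\le_{n+1}$. Thus (U), and (D) where it applies, is witnessed by a comparison $y\le_{n+1}t$ or $t\le_{n+1}y$. Under the first alternative $y\in X$, and we put $y':=N_{d+1}(y)\in R[w^\dagger]$. Under the second alternative $y=w$, and we put $y':=w^\dagger$. It suffices to prove the corresponding comparison $y'\le t^*$ or $t^*\le y'$.

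If $y\equiv_nt$, then $y\notin X$ by the case assumption. So $y=w$ and $y'=t^*$, and we are done. If $y\not\equiv_nt$, then Lemma~\ref{lem:flat}(a) shows that the larger side of the comparison is $n$-flat. We now use Lemma~\ref{lem:normal}(b) with $j=d+2$, noting that $n-1\ge j+6$.
\begin{itemize}
\item If $y\le_{n+1}t$, then $y\le_nu$, and $u$ is $(n-1)$-flat by Lemma~\ref{lem:flat}(b). Hence $y'\le t^*$.
\item If $t\le_{n+1}y$, then $u\le_ny$, and $y$ is $n$-flat. Hence $t^*\le y'$.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:con}
If $\con\in\Lambda$ or $\und\in\Lambda$, then ${\le_{2d+10}}\subseteq{\preceq_d}$ for all~$d$.
\end{proposition}
\begin{proof}
By duality assume $\con\in\Lambda$, and let $w\le_{2d+10}v$. By Lemma~\ref{lem:flat}(a), either $w\equiv_{2d+9}v$ or $v$ is $(2d+9)$-flat. In the first case $w\approx_dv$ by Lemma~\ref{lem:equiv}. In the second, Lemma~\ref{lem:normal} gives $w\sim_dN_{d+1}(w)\le N_{d+1}(v)\sim_dv$.
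\end{proof}

\section{Relative characterization results}\label{sec:main}

\noindent
We can now assemble the main result. The set $K$ is arbitrary again, and $\delta_\Lambda$ is the function from Definition~\ref{def:exc}.

\begin{theorem}[Relative characterization, with bounds]\label{thm:main}
Let $\Lambda$ be a restorative similarity type, and let $\mathcal C$ be the class of all Kripke models or the class of finite Kripke models. Let $\alpha(x)$ be a first-order formula of quantifier rank~$q$ in which $k$ unary predicates occur. The following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha$ is preserved by $\Lambda$-simulations over~$\mathcal C$;
\item[(ii)] $\alpha$ is equivalent over~$\mathcal C$ to an $\lan_\Lambda$-formula;
\item[(iii)] $\alpha$ is equivalent over~$\mathcal C$ to an $\lan_\Lambda$-formula of depth at most $\delta_\Lambda(k,2^q-1)$.
\end{enumerate}
In particular, if $\Lambda$ is not exceptional, then depth $2^{q+1}+8$ suffices.
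\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{thm:gms}. Assume~(i). By considering models in which all other predicates are empty, we may assume that $K$ indexes just the $k$ predicates of~$\alpha$.

If $Z$ is a bisimulation between two models, then $Z\cup Z^{-1}$ is a $\Lambda$-simulation between them. So $\alpha$ is bisimulation-invariant over~$\mathcal C$. By Theorem~\ref{thm:otto} it is equivalent over~$\mathcal C$ to a modal formula~$\phi$ of depth at most $d:=2^q-1$.

Suppose $w\le v$ in~$\mo{U}$, and choose finite pointed models representing $w$ and~$v$. These belong to~$\mathcal C$, and by Theorem~\ref{thm:gms} their points are linked by a $\Lambda$-simulation on their disjoint union. Hence $w\Vdash\phi$ implies $v\Vdash\phi$. So $\phi$ defines a $\le$-upset.

By Propositions~\ref{prop:easy}, \ref{prop:exc} and~\ref{prop:con}, we have ${\le_n}\subseteq{\preceq_d}$ for $n=\delta_\Lambda(k,d)$. Lemma~\ref{lem:upgrade} now gives~(iii).
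\end{proof}

For a modal formula the appeal to Theorem~\ref{thm:otto} is unnecessary, and we obtain the following.

\begin{corollary}\label{cor:dec}
A modal formula of depth~$d$ in $k$ letters that is preserved by $\Lambda$-simulations over finite models is equivalent, over all models, to an $\lan_\Lambda$-formula in the same letters of depth at most $\delta_\Lambda(k,d)$. Given a modal formula~$\phi$ and a type~$\Lambda$, one can decide whether $\phi$ is equivalent to an $\lan_\Lambda$-formula, and compute such a formula if it exists.
\end{corollary}
\begin{proof}
The first claim is established in the last two paragraphs of the preceding proof. For the second, disjunctive normal forms provide a computable finite list that contains, up to equivalence, every $\lan_\Lambda$-formula of depth at most $\delta_\Lambda(k,d)$ in the letters of~$\phi$. Test each of its members for equivalence with~$\phi$.
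\end{proof}

\section{Lower bounds on depth}\label{sec:lower}

\subsection{The consistency operator}

\noindent
Two examples show how close the bound $2d+10$ is to the truth. The first adapts the usual reachability example for basic modal logic (compare~\cite{Ott04}).

\begin{example}\label{ex:exp}
Let $\rho_j(x,y)$ be a formula of quantifier rank~$j$ saying that $y$ is reachable from~$x$ in at most $2^j$ steps. Put $\alpha_0(x):=P_1x$ and $\alpha_{q+1}(x):=\forall y\,(\rho_q(x,y)\to\alpha_q(y))$. Then $\alpha_q$ has rank~$q$ and says that $p_1$ holds at all worlds reachable in at most $2^q-1$ steps. It is defined in $\lan_{\{\con\}}$ by applying $\psi\mapsto\psi\wedge\con\psi$ to~$p_1$ that many times. No formula of smaller depth defines it, as is shown by two paths of length $2^q-1$ on which $p_1$ holds everywhere except at the last world of one of them. Using duality, we see that every type containing $\con$ or~$\und$ requires depth at least $2^q-1$ in Theorem~\ref{thm:main}.
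\end{example}

\begin{example}\label{ex:two}
For $\Lambda=\{\con\}$, the factor~$2$ in Corollary~\ref{cor:dec} cannot be lowered. Let $K=\{1,2\}$. Let $a_j$ be $\{1\}$ for even~$j$ and $\{2\}$ for odd~$j$, and let $\lambda_j$ be the Boolean formula saying that the label is~$a_j$. The formula $\beta:=\con p_1\wedge\con p_2$ defines the $0$-flat worlds. Put
\[
\theta_0:=\neg\con(p_1\vee p_2),\qquad
\theta_{j+1}:=\lambda_{j+1}\wedge\Diamond(\lambda_j\wedge\neg\beta\wedge\neg\theta_j).
\]
Each $\theta_j$ is invariant under~$\equiv$. This is clear for $j=0$. Suppose $w\equiv v$, and $\theta_{j+1}$ holds at~$v$ with witness $t\in R[v]$. The labels show that $v\not\le t$, so $s\le t$ for some $s\in R[w]$. As $t$ is not flat, Lemma~\ref{lem:flat}(a) gives $s\equiv t$. Inductively, $s$ is a witness for~$w$. By Lemma~\ref{lem:flat}(a) again, $\theta_j\vee\beta$ defines a $\le$-upset. This is a modal formula of depth $j+1$, and it is definable in $\lan_{\{\con\}}$.

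Now define
\[
x_0:=\struc{a_0,\{L_\emptyset\}},\quad y_0:=\struc{a_0,\{L_{\{2\}}\}},\quad
x_{j+1}:=\struc{a_{j+1},\{x_j,y_j\}},\quad y_{j+1}:=\struc{a_{j+1},\{x_j\}}.
\]
None of these worlds satisfies~$\beta$, and inductively $\theta_j$ is true at~$x_j$ and false at~$y_j$. We have $x_0\le_1y_0$. Suppose $x_j\le_ny_j$. By the second alternative of (Sim$\con$), $x_{j+1}\equiv_iy_{j+1}$ implies $x_{j+1}\le_{i+1}y_{j+1}$ for all~$i$, and it implies $y_{j+1}\le_{i+1}x_{j+1}$ for $i\le n$. Hence $x_{j+1}\le_{n+2}y_{j+1}$. Thus $x_j\le_{2j+1}y_j$ for all~$j$, and every $\lan_{\{\con\}}$-equivalent of $\theta_j\vee\beta$ has depth at least $2(j+1)$.
\end{example}

\subsection{The exceptional types}

\noindent
Up to duality, every exceptional language can express the operators in $\Lambda_0:=\{\inc,\dtm\}$ and is included in the language of $\Lambda_1:=\{\inc,\dtm,\fr\}$. We construct a world~$w$ with successors $s_1,\dots,s_m$ such that $w\le s_i$ fails only because $w\le s_{i-1}$ does. Each link in this chain of reasons costs one level of depth, although all the worlds involved are one step away from~$w$. Recall the world $B_\emptyset$ from Lemma~\ref{lem:extreme}.

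\begin{lemma}\label{lem:chain}
Let $K$ be finite, $h\ge0$ and $m\ge1$. Let $E$ be a finite set of worlds and $s_0,\dots,s_m$ distinct worlds outside~$E$, all with nonempty labels. Let $A_0,\dots,A_m\subseteq E$, and assume:
\begin{enumerate}
\item[(C1)] $B_\emptyset\in R[e]\subseteq E\cup\{B_\emptyset\}$ for all $e\in E$;
\item[(C2)] $R[s_0]=A_0$, $R[s_1]=A_1\cup\{s_0,\dots,s_m\}$, and $R[s_i]=A_i\cup(\{s_1,\dots,s_m\}\setminus\{s_{i-1}\})$ for $i\ge2$;
\item[(C3)] for the type $\Lambda_0$, each $s_i$ is $\le_h$-incomparable with every other member of $E\cup\{s_0,\dots,s_m\}$.
\end{enumerate}
Then some modal formula of depth at most $h+3$ is equivalent to an $\lan_{\Lambda_0}$-formula, but is not equivalent over finite models to any $\lan_{\Lambda_1}$-formula of depth at most~$m$.
\end{lemma}
\begin{proof}
Until Step~3, all preorders refer to~$\Lambda_0$. Let $Q:=E\cup\{s_1,\dots,s_m\}$. Let $\phi$ say of a world~$u$ that either its label is nonempty, or both of the following hold:
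\begin{enumerate}
\item[(1)] every $x\in R[u]$ with a nonempty label satisfies $x\le_{h+2}e$ for some $e\in Q$;
\item[(2)] for each $1\le i\le m$, some $x\in R[u]$ satisfies $x\le_{h+2}s_i$.
\end{enumerate}
The set $\{x\mid x\le_{h+2}e\}$ is the complement of a $\le_{h+2}$-upset. By Lemma~\ref{lem:step}(a), $\phi$ can therefore be written as a modal formula of depth at most $h+3$.

\medskip\noindent
\textit{Step 1: if $u$ satisfies (1) and (2), then for each $1\le i\le m$ there is $x_i\in R[u]$ with $x_i\le_{h+2}s_i$ and $u\not\le x_i$.}
We begin with an observation.
\begin{enumerate}
\item[($*$)] If $u\le_{h+1}s_i$ and $s_j\in R[s_i]$ with $j\ne i$, then $j\ge1$ and $s_j\le_hy\le_{h+2}s_j$ for some $y\in R[u]$.
\end{enumerate}
Indeed, $s_j\not\le_hs_i$ by (C3), so (Sim$\dtm$) gives $y\in R[u]$ with $s_j\le_hy$. The label of~$y$ is nonempty, so $y\le_{h+2}e$ for some $e\in Q$. Then $s_j\le_he$, and (C3) forces $e=s_j$.

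Choose $x_1$ by~(2). If $u\le x_1$, then $u\le_{h+1}s_1$, which contradicts ($*$) for $j=0$. Now let $i\ge2$, and suppose that $x_{i-1}$ has been found. We claim:
\begin{enumerate}
\item[($**$)] If $u\le x\le_{h+2}s_i$, then $x\le_{h+1}s_{i-1}$.
\end{enumerate}
Since $u\not\le x_{i-1}$, condition (Sim$\inc$) for $u\le x$ gives $z\in R[x]$ with $z\le x_{i-1}\le_{h+2}s_{i-1}$. By (Sim$\inc$) for $x\le_{h+2}s_i$, either $x\le_{h+1}z$, or $e\le_{h+1}z$ for some $e\in R[s_i]$. The latter would give $e\le_hs_{i-1}$ with $e\ne s_{i-1}$, against (C3). This proves ($**$).

By (2) there is $x\in R[u]$ with $x\le_{h+2}s_i$. If $u\not\le x$, take $x_i:=x$. Otherwise ($**$) gives $u\le_{h+1}s_{i-1}$. As $s_i\in R[s_{i-1}]$, observation ($*$) provides $y\in R[u]$ with $s_i\le_hy\le_{h+2}s_i$. If $u\le y$, then ($**$) would give $s_i\le_hs_{i-1}$, against (C3). So we can take $x_i:=y$.

\medskip\noindent
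\textit{Step 2: $\phi$ is definable in $\lan_{\Lambda_0}$.}
Let $u\le u'$ and $u\Vdash\phi$. If the label of~$u'$ is nonempty, then $u'\Vdash\phi$. Otherwise both labels are empty, and $u$ satisfies (1) and~(2). A successor~$t$ of~$u'$ with a nonempty label has $t\not\le u'$. By (Sim$\dtm$) it is subsumed by a successor of~$u$, whose label is then nonempty too. So $u'$ satisfies~(1). By Step~1 and (Sim$\inc$), each $x_i$ subsumes a successor of~$u'$. So $u'$ satisfies~(2). Thus $\phi$ defines a $\le$-upset, and Proposition~\ref{prop:exc} and Lemma~\ref{lem:upgrade} apply.

\medskip\noindent
\textit{Step 3: depth $m$ does not suffice in $\lan_{\Lambda_1}$.}
Put $w:=\struc{\emptyset,Q}$ and $v:=\struc{\emptyset,Q\setminus\{s_m\}}$. Then $w\Vdash\phi$, while $v$ violates (2) for $i=m$, by (C3). It remains to show $w\le_mv$, where the preorders now refer to~$\Lambda_1$.

By Lemma~\ref{lem:extreme}, every world subsumes~$B_\emptyset$. So (C1) gives (Sim$\inc$) and (Sim$\fr$) for $(w,e)$ relative to~$\le$, and hence $w\le e$, for all $e\in E$.

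Next we show $w\le_{i-1}s_i$ for $1\le i\le m$. For $i=1$ this concerns labels only. Let $i\ge2$, and assume $w\le_{i-2}s_{i-1}$. Relative to~$\le_{i-2}$, the pair $(w,s_i)$ satisfies (Sim$\fr$) because $R[s_i]\subseteq Q$. It also satisfies (Sim$\inc$): the members of $E\cup\{s_{i-1}\}$ fall under the first alternative, and all other members of~$Q$ are successors of~$s_i$.

Finally, $R[v]\subseteq R[w]$, and the only missing successor~$s_m$ satisfies $w\le_{m-1}s_m$. Hence $w\le_mv$.
\end{proof}

Let $\tow(0):=1$ and $\tow(j+1):=2^{\tow(j)}$.

\begin{theorem}\label{thm:lower}
Let $\Lambda$ be an exceptional type.
\begin{enumerate}
\item[(a)] For each $k\ge2$, some modal formula of depth at most~$3$ in $k$ letters is definable in~$\lan_\Lambda$, but only by formulas of depth at least $\binom{k}{\lfloor k/2\rfloor}$.
\item[(b)] For each $h\ge1$, some modal formula of depth at most $h+3$ in four letters is definable in~$\lan_\Lambda$, but only by formulas of depth greater than $\tow(h)$.
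\end{enumerate}
Both lower bounds hold already for equivalence over finite models.
\end{theorem}
\begin{proof}
Passing from $\phi(p_1,\dots,p_k)$ to $\neg\phi(\neg p_1,\dots,\neg p_k)$ turns examples for~$\Lambda$ into examples for~$\Lambda^\partial$. So assume $\Lambda\subseteq\Lambda_1$. Since $\dtm\psi$ is equivalent to $\psi\vee\fr\psi$, everything definable in $\lan_{\Lambda_0}$ is definable in~$\lan_\Lambda$. Additional letters in a definition can be replaced by~$\bot$. It therefore suffices to provide data for Lemma~\ref{lem:chain}. All preorders below refer to~$\Lambda_0$.

(a) Take $h=0$, and let $E$ and all $A_i$ be empty. Let the labels of $s_0,\dots,s_m$ enumerate the subsets of~$K$ of size $\lfloor k/2\rfloor$, and define their successors by (C2). These labels are pairwise incomparable, so (C3) holds, and $m+1=\binom{k}{\lfloor k/2\rfloor}$.

(b) Let $c_1,\dots,c_6$ be the two-element subsets of a four-element set~$K$. Call a subset of a finite set~$X$ a \emph{half} of~$X$ if it has $\lfloor|X|/2\rfloor$ elements. Define
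\[
E_0:=\{\struc{c_i,\{B_\emptyset\}}\mid1\le i\le4\},\qquad
E_{j+1}:=\{\struc{c,A\cup\{B_\emptyset\}}\mid A\text{ is a half of }E_j\},
\]
where $c=c_5$ for even~$j$ and $c=c_1$ for odd~$j$. The label used in $E_{j+1}$ is thus incomparable with all labels used in~$E_j$.

We claim that distinct members of~$E_j$ are $\le_j$-incomparable. For $j=0$ this is clear. Suppose that $e,e'\in E_{j+1}$ come from halves $A,A'$, and that $e\le_{j+1}e'$. Let $t\in A'$. The labels exclude $t\le_je'$ and $t\le_jB_\emptyset$. So (Sim$\dtm$) gives $t\le_js$ for some $s\in A$, and inductively $t=s$. Hence $A'\subseteq A$, and so $e=e'$.

Let $E:=E_0\cup\dots\cup E_{h-1}$, and let $A_0,\dots,A_m$ enumerate the halves of~$E_{h-1}$. Give every $s_i$ the label~$c_6$, and define its successors by (C2). Then (C1) holds, and the labels make each $s_i$ incomparable with all members of~$E$. Suppose $s_i\le_hs_j$, and let $t\in A_j$. The label of~$t$ is not included in~$c_6$, so (Sim$\dtm$) gives $t\le_{h-1}s$ for some $s\in A_i$. As before, $A_j\subseteq A_i$ and $i=j$. So the $s_i$ are distinct and (C3) holds.

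Finally, $m+1=|E_h|$. We have $|E_0|=4$, and $\binom{2r}{r}\ge2^r+2$ for $r\ge2$. Taking $r=\tow(j)+1$, an induction gives $|E_j|\ge2\tow(j)+2$ for all~$j$. Thus $m\ge\tow(h)$.
\end{proof}

The standard translation of a modal formula of depth~$d$ has quantifier rank~$d$. Combining Theorems~\ref{thm:main} and~\ref{thm:lower} therefore gives a dichotomy.

\begin{corollary}
Let $K$ be infinite, and let $\mathcal C$ be either class from Theorem~\ref{thm:main}. For a restorative similarity type~$\Lambda$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda$ is not exceptional;
\item[(ii)] the depth needed in Theorem~\ref{thm:main} is bounded by a function of~$q$ alone;
\item[(iii)] for formulas with at most four unary predicates, it is bounded by an elementary function of~$q$.
\end{enumerate}
\end{corollary}

\section{Restorative modal logics with a classical negation}\label{sec:neg}

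\noindent
Let $\lan_{\neg,\Lambda}$ be the extension of $\lan_\Lambda$ by classical negation. Its formulas are invariant under $\Lambda$-simulations that are symmetric as relations \cite[Theorem~8.5]{GMS25}. For completeness we record the finite-model characterization of these languages. It is much easier than Theorem~\ref{thm:main}, and rests on the known fact that restoration modalities cannot detect loops~\cite{Mar05,Fan15,GV16}.

\begin{theorem}
Let $\Lambda$ be a restorative similarity type, and let $\mathcal C$ be the class of all Kripke models or of all finite ones. A first-order formula $\alpha(x)$ of quantifier rank~$q$ is invariant under symmetric $\Lambda$-simulations between models in~$\mathcal C$ if and only if it is equivalent over~$\mathcal C$ to an $\lan_{\neg,\Lambda}$-formula of depth at most $2^q-1$.
\end{theorem}
\begin{proof}
Suppose that $\alpha$ is invariant. As in Theorem~\ref{thm:main}, it is equivalent over~$\mathcal C$ to a modal formula~$\phi$ of depth at most $2^q-1$. If $\Lambda$ contains $\sm$ or~$\fr$, then $\Box$ is definable with depth one, and we are done. If $\Lambda$ is empty, then any two worlds with the same label are linked by a symmetric simulation, so $\alpha$ is equivalent to a Boolean formula.

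In the remaining cases $\Lambda$ is a nonempty set of restoration modalities, and each of these defines $\boxdot\psi:=\psi\wedge\Box\psi$ with depth one. Let $\mo{M}^r$ be the reflexive closure of $\mo{M}\in\mathcal C$. On the disjoint union of $\mo{M}$ and~$\mo{M}^r$, relate two worlds if they are copies of the same world. This is a symmetric $\Lambda$-simulation: added loops fall under the first alternatives, and original edges under the second. Hence $\mo{M},w\Vdash\phi$ iff $\mo{M}^r,w\Vdash\phi$. The latter holds iff $\mo{M},w$ satisfies the formula obtained from~$\phi$ by replacing $\Box$ with~$\boxdot$ and $\Diamond$ with~$\neg{\boxdot}\neg$.
\end{proof}

\section{Conclusion}\label{sec:conc}

\noindent
The simulations of~\cite{GMS25} characterize all restorative languages over finite models as well as over arbitrary ones. The cost in depth is at most exponential in the quantifier rank, except for five types, where it is non-elementary. Several questions remain.

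\paragraph{Exact bounds and complexity.}
We have not optimized the additive constant in $2d+10$, and we have shown the factor~$2$ to be necessary only for $\{\con\}$ and modal input formulas. The exact bounds for the individual types are open. So is the complexity of the decision problem in Corollary~\ref{cor:dec}, for which our algorithm is non-elementary.

\paragraph{Classes of frames.}
Our constructions replace successors freely, and so they do not respect conditions such as symmetry or transitivity. It would be interesting to combine them with the methods of~\cite{DO09}.

\paragraph{Combined modalities.}
The reduction in Section~\ref{sec:bounded} makes sense for other operators of depth one, including the combined modalities of \cite[Section~9]{GMS25}. Sections~\ref{sec:without} and~\ref{sec:with}, however, use specific features of the six restorative operators. We do not know whether every set of combined modalities over positive logic admits a characterization over finite models.

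\end{document}
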